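# MUSE Arc Consistency in Expected Time $O(n^2l^2+n^3l/2^{(\log n)^\gamma})$ for Every $\gamma<1$

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiply segmented constraint satisfaction problem (MUSE CSP) represents many constraint problems as the paths of one directed acyclic graph (DAG). For $n$ nodes and $l$ labels, Helzerman and Harper's arc consistency algorithm takes $O(n^2l^2+n^3l)$ time, and their path consistency algorithm takes $O(n^3l^3+n^4l^2)$ time. This paper divides the second term of each bound by $2^{(\log n)^\gamma}$, for any fixed $\gamma<1$ and with no restriction on the DAG. Both bounds are thereby improved whenever $l=o(n)$. The algorithms are randomized: their output is always correct, and the time bounds hold in expectation. The saving exceeds the factor $2^{\Omega(\sqrt{\log n})}$ of Larsen and Williams's online Boolean matrix-vector algorithm, but it is smaller than any fixed power of $n$. For word graphs in which consecutive words abut exactly, the second terms can be removed deterministically.

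## 1. Introduction

This paper lowers the worst-case cost of local consistency for MUSE CSP (Helzerman & Harper, 1996). We begin with the problem and its consistency conditions, and then compare the new bounds with earlier ones.

### 1.1 MUSE CSP and Its Consistency Conditions

A speech recognizer may propose exponentially many sentences built from a small set of word candidates. Each sentence gives a constraint satisfaction problem, and a MUSE CSP stores all of these problems together.

**Definition 1** (MUSE CSP) *An instance consists of:*

- *a set $N$ of $n$ nodes;*
- *a domain $L_i$ of at most $l$ labels for each node $i$;*
- *a symmetric binary constraint $R2(i,a,j,b)$;*
- *a DAG $G$ on $V=N\cup\{\mathrm{start},\mathrm{end}\}$ in which every vertex lies on a path from start to end.*

*A* segment *is the vertex set of such a path.*

We assume that unary constraints have already been applied and that $R2$ can be evaluated in constant time.

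**Definition 2** (MUSE Arc Consistency) *Domains $L_i'\subseteq L_i$ are* MUSE arc consistent *if every $a\in L_i'$ has a segment $\sigma\ni i$ in which each node $j\ne i$ has a label $b\in L_j'$ with $R2(i,a,j,b)$.*

Helzerman and Harper's algorithm, MUSE AC-1, uses one inference beyond this definition. Once $b\in L_j$ is ruled out in the segments containing $i$ and $j$, it stops supporting the labels of $i$, even if it remains in $L_j$. So that our comparison does not depend on this difference, we also treat a stronger condition.

**Definition 3** (Mutual MUSE Arc Consistency) *Domains $L_i'\subseteq L_i$ are* mutually MUSE arc consistent *if each $a\in L_i'$ can be assigned a nonempty union $P(i,a)$ of segments through $i$ with the following property. For every node $j\ne i$ in $P(i,a)$, some $b\in L_j'$ satisfies $R2(i,a,j,b)$ and $i\in P(j,b)$.*

For path consistency, every two nodes of a segment are regarded as joined by a constraint, which may allow all pairs of labels.

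**Definition 4** (MUSE Path Consistency) *A symmetric relation $R2'\subseteq R2$ is* MUSE path consistent *if, whenever $R2'(i,a,j,b)$ holds, there is a segment containing $i$ and $j$ in which every other node $k$ has a label $c$ with $R2'(i,a,k,c)$ and $R2'(j,b,k,c)$.*

Each condition is preserved by unions. To *enforce* it is to find the largest domains, or the largest relation, satisfying it.

### 1.2 The Cost of Enforcing Consistency

Fix $0<\gamma<1$ and write
$$F=2^{(\log n)^\gamma}.$$
Logarithms are to base two, and hidden constants may depend on $\gamma$. The machine is a RAM with words of $O(\log(nl))$ bits. Table 1 lists the results.

| Approach | Arc consistency | Path consistency |
|---|---|---|
| Helzerman and Harper (1996), deterministic | $O(n^2l^2+n^3l)$ | $O(n^3l^3+n^4l^2)$ |
| Theorems 1 and 2: any DAG, expected time | $O(n^2l^2+n^3l/F)$ | $O(n^3l^3+n^4l^2/F)$ |
| Section 6: word graphs with abutting words, deterministic | $O(n^2l^2)$ | $O(n^3l^3)$ |

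Table 1: Running times. The new arc consistency bounds apply to both Definition 2 and Definition 3.

The first term of each bound is inherited from ordinary constraint satisfaction (Mohr & Henderson, 1986; Han & Lee, 1988). The second pays for visiting the edges of $G$ once for every label, or once for every pair of labels. Later work refined the MUSE algorithms (Harper, White, Helzerman, & Hockema, 1999). We have not been able to consult that paper, but we know of no published worst-case improvement for arbitrary DAGs.

Since all labels use the same graph, it is natural to try matrix multiplication. The obstacle is that one deletion may determine the next, so the vectors to be multiplied arrive one at a time. Larsen and Williams (2017) save a factor $2^{\Omega(\sqrt{\log n})}$ on such online Boolean products. Even a lossless reduction to their algorithm would not reach any $\gamma>1/2$. The recent polynomial savings for hinted products (Alman & Vassilevska Williams, 2026) and for automaton simulation (Jin, 2026) rely on information supplied before the queries.

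Our algorithm has two parts. Section 2 builds a data structure for products with a narrow matrix over $\mathbb F_2$. We prove its bound in full because we know of no published source for it. Section 3 uses the structure to detect the exact moment at which a vertex loses its last neighbor.

Several ingredients come from elsewhere:

- Table lookup for matrix products goes back to Arlazarov, Dinic, Kronrod, and Faradzev (1970); see also Williams (2007).
- Set intersections read in two characteristics appear in Frankl and Wilson (1981), Alon (1998), and Lubetzky and Stav (2009). As we recall it, the integer multiplication algorithm of OpenAI (2026) also uses triples in this way.
- The sets with small intersections, and the argument by restriction to one of them, are those of Nisan and Wigderson (1994).
- Sampling for dense neighborhoods and grouping the sparse ones follows Larsen and Williams (2017) and Jin (2026).
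- Checking a propagation afterwards by matrix multiplication follows Cairo and Rizzi (2017).

## 2. Products with a Fixed Narrow Matrix

Vectors and matrices in this section are over $\mathbb F_2$. The aim is to compute $Mx$ from a small number of table entries per row of $M$, although $x$ is much too long to serve as a table address.

### 2.1 Schemes

**Definition 5** (Scheme) *A* scheme *with parameters $(D,W,t,d,Z)$ consists of:*

- *a $W\times t$ matrix $C$, the* decoder*;*
- *linear maps $\Lambda_j:(\mathbb F_2^Z)^{\otimes d}\to\mathbb F_2^W\otimes\mathbb F_2^D$ for $1\le j\le t$;*
- *maps $z_{j,1},\dots,z_{j,d}:\mathbb F_2^D\to\mathbb F_2^Z$ for $1\le j\le t$, not necessarily linear.*

*For every $x\in\mathbb F_2^D$ and every unit vector $e_i\in\mathbb F_2^W$, they must satisfy*
$$e_i\otimes x=\sum_j C_{ij}\,\Lambda_j\bigl(z_{j,1}(x)\otimes\cdots\otimes z_{j,d}(x)\bigr).\tag{1}$$

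Pairing (1) with a $W\times D$ matrix $M$ gives
$$Mx=Cy,\qquad y_j=\bigl\langle M,\ \Lambda_j(z_{j,1}(x)\otimes\cdots\otimes z_{j,d}(x))\bigr\rangle.\tag{2}$$
Conversely, suppose $Mx=Cy$ for all $M$ and $x$, where each $y_j$ is a fixed multilinear function of $M,z_{j,1}(x),\dots,z_{j,d}(x)$. These functions then define maps $\Lambda_j$ satisfying (1).

For a fixed $M$, the value $y_j$ can be read from a table whose address has $dZ$ bits. We call $d$ the *order* of the scheme. The parameter $Z$ can always be increased by padding with zeros.

**Lemma 1** *A scheme $(D,W,t,d,Z)$ with decoder $C$ and a scheme $(Z,W',t',2,Z')$ with decoder $C'$ yield a scheme*
$$\bigl(D,\ W(W')^d,\ t(t')^d,\ 2d,\ Z'\bigr)$$
*with decoder $C\otimes(C')^{\otimes d}$.*

**Proof:** Tensor (1) with unit vectors $e_{i_1},\dots,e_{i_d}\in\mathbb F_2^{W'}$. After reordering tensor factors, its $j$th summand is $C_{ij}$ times a fixed linear image of
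$$\bigotimes_{r=1}^d\bigl(e_{i_r}\otimes z_{j,r}(x)\bigr).$$
Expand each of these $d$ factors by the second scheme. The resulting terms are indexed by $(j,j_1,\dots,j_d)$ and have coefficients $C_{ij}\prod_r C'_{i_rj_r}$. Each is a fixed linear image of the tensor product of the $2d$ vectors
$$z'_{j_r,1}(z_{j,r}(x)),\quad z'_{j_r,2}(z_{j,r}(x))\qquad(1\le r\le d).$$
This is (1) for the stated parameters. □

### 2.2 A Scheme of Order Two

The next scheme replaces a vector by two vectors of little more than the square root of its length, while keeping $t$ close to $W$. Let $H$ denote binary entropy.

**Lemma 2** *Fix $0<\beta<1/2$ and let $q=\lceil32^{1/\beta}\rceil$. For all integers $s\ge g\ge4$ there is a scheme of order two with*
$$D=2^s,\qquad W\le2^{(q+3)s},\qquad W\le t\le(1+2^{-g})W,$$
$$Z\le2^{(1/2+H(\beta))s+g/2+3}.$$
*Its decoder can be applied with $O(st)$ additions. The scheme can be constructed, and its maps evaluated, in $2^{O(s)}$ time.*

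**Proof:**

1. **Triples and positions.** Let $h=\lceil3\cdot2^{(s+g)/2}\rceil$ and $K=\binom h3$. Then
$$h+1\le4\cdot2^{(s+g)/2},\qquad h\,2^{s+g}\le K\le16^s.\tag{3}$$
The letters $S,T,U$ range over the $K$ three-element subsets of $\{1,\dots,h\}$.

   Put $k=\lfloor\beta s\rfloor$. Assign a word of $\{1,\dots,q\}^s$ to each triple so that the words of distinct triples agree in at most $k$ places. A greedy choice succeeds. Indeed, each chosen word excludes at most $2^sq^{s-k-1}$ words, and $q^{k+1}/2^s\ge16^s\ge K$.

   Regard the word of $T$ as a set $\Pi_T$ of $s$ positions in an $s\times q$ array, one in each row. Thus $|\Pi_T\cap\Pi_U|\le k$ for $T\ne U$. For a binary $s\times q$ array $w$, let $w_T\in\{0,1\}^s$ be its restriction to $\Pi_T$, read in row order.

2. **Rows and columns.** Index the coordinates of $x$ and the columns of $M$ by $\{0,1\}^s$. Index the rows of $M$ by pairs $(T,u)$, where $u$ assigns bits to the positions outside $\Pi_T$. Hence
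$$W=K2^{qs-s}\le2^{(q+3)s}.$$
Write $w\supset u$ if $w$ extends $u$. In that case, let $M[T,w]$ be the entry in row $(T,u)$ and column $w_T$. Then
$$(Mx)_{T,u}=\sum_{w\supset u}M[T,w]\,x(w_T).$$

3. **The values $y_j$.** Treat the coordinates of $x$ as the integers $0$ and $1$, and define the integers
$$Y_S(w)=\sum_U(|S\cap U|-1)\,x(w_U),\qquad
Y_S^T(w)=\sum_{U\ne T}(|S\cap U|-1)\,x(w_U).$$
For any integer $p$, let $\psi(p)=p(p-1)/2\bmod2$. The scheme has two kinds of values, both computed in $\mathbb F_2$:
$$A_\alpha(w)=\sum_{S\ni\alpha}M[S,w]\,\psi(Y_S(w))\qquad(1\le\alpha\le h),$$
$$B(T,u)=\sum_{w\supset u}\ \sum_S|S\cap T|\,M[S,w]\,\psi(Y_S^T(w)).$$
There are $W$ values of the second kind. By (3), there are $h2^{qs}\le2^{-g}W$ of the first kind. This gives the bounds on $t$.

4. **The identity.** We claim that
$$(Mx)_{T,u}=B(T,u)+\sum_{w\supset u}\ \sum_{\alpha\in T}A_\alpha(w).\tag{4}$$
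On the right, the coefficient of $M[S,w]$, for $w\supset u$, is
$$|S\cap T|\,\bigl(\psi(Y_S(w))+\psi(Y_S^T(w))\bigr)\pmod2.$$
There are three cases.

   (a) If $|S\cap T|$ is $0$ or $2$, the first factor is even, so the coefficient vanishes.

   (b) If $|S\cap T|=1$, then $Y_S(w)=Y_S^T(w)$, so the coefficient vanishes.

   (c) If $S=T$, the first factor is odd and $Y_T(w)=Y_T^T(w)+2x(w_T)$. Since $\psi(p+2)=\psi(p)+1$, the coefficient is $x(w_T)$.

   This proves (4), which defines the decoder.

5. **The short vectors.** Given a list of integers $(p_e)$, let $z$ list the bits $p_e\bmod2$ and $\psi(p_e)$. For every set $E$ of indices,
$$\psi\Bigl(\sum_{e\in E}p_e\Bigr)=\sum_{e\in E}\psi(p_e)^2+\sum_{\substack{e,e'\in E\\e<e'}}p_ep_{e'}\pmod2.\tag{5}$$
The right side is a bilinear form, depending only on $E$, evaluated at $(z,z)$. It therefore suffices to give, for each value of the scheme, a short list of integers such that every argument of $\psi$ in that value is the sum of a sublist. The integers may depend on $x$, but the choice of sublist may not.

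   For $A_\alpha(w)$, use the $h+1$ integers
$$p_0=-\sum_Ux(w_U),\qquad p_\mu=\sum_{U\ni\mu}x(w_U)\quad(1\le\mu\le h).$$
Then $Y_S(w)=\sum_{\mu\in S\cup\{0\}}p_\mu$.

   For $B(T,u)$, form the same $h+1$ sums with the term $U=T$ omitted. With $x$ and $u$ fixed, regard them as functions of $\xi=w_T$. Each remaining term $x(w_U)$ depends on at most $k$ bits of $\xi$, because $|\Pi_T\cap\Pi_U|\le k$. The $\mu$th sum therefore has a unique expansion
$$\sum_{I\subseteq\{1,\dots,s\},\ |I|\le k}p_{\mu,I}\prod_{r\in I}\xi_r$$
with integer coefficients. Take these coefficients as the list. Then $Y_S^T(w)$ is the sum of those $p_{\mu,I}$ for which $\mu\in S\cup\{0\}$ and $\xi_r=1$ for all $r\in I$. This choice does not involve $x$.

   By (5), every value is a fixed trilinear function evaluated at $(M,z,z)$. By (3), the length of $z$ is at most
$$2(h+1)\sum_{r\le k}\binom sr\le8\cdot2^{(s+g)/2}\,2^{H(\beta)s}.$$

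6. **Fast decoding.** Write each $A_\alpha$ as a multilinear polynomial over $\mathbb F_2$ in the $qs$ bits of $w$. The fast Möbius transform finds all coefficients with $O(hqs2^{qs})$ additions.

   Summing a monomial over all settings of the bits in $\Pi_T$ gives zero unless the monomial contains all those bits. If it does contain them, the sum simply removes them. The double sum in (4) is thus a polynomial in $u$, each of whose coefficients is a sum of three coefficients already computed. One more transform evaluates it at every $u$ with $O(qs2^{qs-s})$ additions. Over all $T$, the total is $O(st)$.

Every sum and array above has size $2^{O(s)}$, which gives the construction and evaluation times. □

### 2.3 Iterating the Scheme

**Lemma 3** *Let $s=6\lceil(\log n)^\gamma\rceil$. Any $n\times2^s$ matrix $M$ over $\mathbb F_2$ can be preprocessed in $n^{1+o(1)}$ time so that each later product $Mx$ takes $n\,2^{o(s)}$ time. Both steps are deterministic.*

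**Proof:** We may assume that $n$ is large. Choose $0<\delta\le1/2$ with $\gamma(1+5\delta)<1$. Put $\lambda=2^{-1/(1+\delta)}$, so that $1/2<\lambda<2/3$, and choose $\beta<1/2$ with $H(\beta)=\lambda-1/2$. Set
$$g=\lceil2\delta\log s\rceil,\qquad J=\lceil(1+\delta)\log s\rceil,\qquad s_r=\lceil\lambda^rs\rceil+2g.$$
Then $\lambda^Js\le1$ and $2^J\le2s^{1+\delta}$. Once $g\ge24$, we also have
$$\lambda s_r+g/2+3\le\lambda^{r+1}s+\tfrac{11}6g+4\le s_{r+1}.$$
Hence Lemma 2, applied to $(s_r,g)$, gives a scheme with $D=2^{s_r}$ and $Z=2^{s_{r+1}}$. Call its decoder $C_r$.

**The composite scheme.** Start with the scheme of order one that has $W=t=1$ and merely pads $x$ to length $2^{s_0}$. Apply Lemma 1 for $r=0,\dots,J-1$. The result has order $d=2^J$ and $Z=2^{2g+1}$, so
$$dZ=O(s^{1+5\delta}).$$
Its decoder is the Kronecker product of $2^r$ copies of $C_r$ for each $r<J$.

For $r\le J$ we have $(2\lambda)^rs\le(2\lambda)^Js\le2^J$. It follows that
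$$\sum_{r<J}2^rs_r\le2^J(J+2g+1)=O(s^{1+\delta}\log s).\tag{6}$$
Thus $\log W=O(s^{1+\delta}\log s)$, and
$$t/W\le(1+2^{-g})^{2^J}\le\exp(2s^{1-\delta})=2^{o(s)}.\tag{7}$$
Because $s^{1+5\delta}=o(\log n)$, the numbers $2^s$, $W$, $t$, $Z^d$ and $2^{dZ}$ are all $n^{o(1)}$. The matrices of the scheme can therefore be built in $n^{o(1)}$ time. For a given $x$, the same time suffices to compute all $t$ addresses, level by level.

**Decoding.** Apply the Kronecker factors one at a time. No factor has more rows than columns, so the intermediate arrays have at most $t$ entries. A copy of $C_r$ thus costs $O(s_rt)$ additions. By (6), the whole decoder costs $t\,s^{O(1)}$ additions. We store it as a straight-line program.

**Preprocessing.** Split $M$ into $\lceil n/W\rceil$ bands of $W$ rows, padding the last with zeros. For each band and each $j$, tabulate the value $y_j$ of (2) at all $2^{dZ}$ addresses. This takes $n^{1+o(1)}$ time.

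**Query.** Compute the $t$ addresses once, since they are the same for every band. In each band, read $t$ table entries and decode. By (7), the time is
$$n^{o(1)}+\lceil n/W\rceil\,t\,s^{O(1)}=n\,2^{o(s)}.\qquad\square$$

## 3. Tracking Support in the DAG

In this section $n$ counts all vertices of the graph. Including start and end does not affect any asymptotic bound.

**Definition 6** (Tracker) *Let $\Gamma(v)$ be the set of immediate predecessors of $v$ for every $v$, or the set of immediate successors of $v$ for every $v$. A* tracker *holds a set $X$, initially $V$, from which vertices are deleted one at a time. On creation it reports the vertices with $\Gamma(v)=\emptyset$. After each deletion it reports the vertices for which $\Gamma(v)\cap X$ has just become empty.*

One counter per vertex implements a tracker in $O(n^2)$ total time. This cost, paid once per label, is the $n^3l$ term of MUSE AC-1.

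### 3.1 The Faster Tracker

The faster tracker ignores the neighbors of $v$ until few of them remain. Figure 1 gives its notation, with $s$ as in Lemma 3.

| Notation | Meaning |
|---|---|
| $\kappa$ | $2^{s/3}$. Note that $\kappa\ge F^2$ and $\kappa=n^{o(1)}$. |
| $m$ | $\lceil n/\kappa^2\rceil$, the number of deletions in a phase. |
| Block | A part of a fixed partition of $V$ into $\lceil n/\kappa^3\rceil$ sets of size at most $\kappa^3=2^s$. |
| $M_B$ | For a block $B$, the $V\times B$ matrix whose $(u,v)$ entry is $1$ exactly when $u\in\Gamma(v)$. |
| Sample | A set containing each vertex independently with probability $p=n^{-1/2}$. |
| Estimate$[v]$ | The size of $\Gamma(v)\cap X\cap\mathrm{Sample}$. |
| Exact$[v]$ | For a listed vertex $v$, the number of its recorded neighbors still in $X$. |

Figure 1: Notation for the faster tracker.

The matrices $M_B$ are preprocessed by Lemma 3 and shared by all trackers. Initially every vertex is *unlisted*. A phase begins at creation and after every $m$th deletion, with the following steps.

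1. Find the unlisted vertices $v$ with $\mathrm{Estimate}[v]\le2pm$, and mark them listed.
2. Within each block, divide these vertices into as few groups of size at most $\kappa$ as possible.
3. For each group $U\subseteq B$, multiply $M_B$ over $\mathbb F_2$ by the indicator vectors of $\lceil8\log n\rceil$ fresh, uniformly random subsets of $U$. Flag each $u\in X$ at which some product is nonzero.
4. For each vertex $u$ flagged for $U$, scan $U$. Whenever $u\in\Gamma(v)$, record $v$ in a list belonging to $u$ and increment Exact$[v]$.

When $u$ is deleted, we decrement Exact$[v]$ for each $v$ in its list. If $u\in\mathrm{Sample}$, we also update the estimates. A listed vertex is reported once, as soon as its exact count is zero after step 4 or after a deletion. Each report is sorted, so a correct report reveals nothing about the random choices.

### 3.2 The Running Time and Correctness of the Tracker

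**Lemma 4** *Suppose a deterministic procedure uses at most $Q\le n^5$ trackers on one graph and takes at most $T_0$ further steps, where $Q$ and $T_0$ are known. Its deletions may depend on earlier reports. Its output can be computed, without error, in expected time and worst-case space*
$$O(T_0+n^{2.81}+Qn^2/F).$$

**Proof:** Call the execution with correct, sorted reports the *ideal run*. It does not depend on any random choice.

1. **With probability $1-o(1)$, the ideal run is reproduced.** Consider a vertex $v$ and a set $X$ at the start of a phase of the ideal run. By Chernoff's bounds, each of the following implications fails with probability at most $e^{-pm/3}$:
$$|\Gamma(v)\cap X|\le m\ \Longrightarrow\ |\Gamma(v)\cap X\cap\mathrm{Sample}|\le2pm,$$
$$|\Gamma(v)\cap X|>4m\ \Longrightarrow\ |\Gamma(v)\cap X\cap\mathrm{Sample}|>2pm.$$
There are polynomially many such pairs, and $pm=n^{1/2-o(1)}$. With probability $1-o(1)$, all these implications hold and $|\mathrm{Sample}|\le2\sqrt n$.

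   If $u\in X$ belongs to $\Gamma(v)$ for some $v\in U$, each random product flags $u$ with probability $1/2$. This is true however $U$ was chosen. Thus $u$ is missed with probability at most $n^{-8}$. A tracker has at most $n$ groups, so the probability of any miss is at most $Qn^2\cdot n^{-8}\le1/n$.

   Suppose none of these failures occurs, and follow the run by induction. An unlisted vertex has more than $m$ neighbors in $X$ when the phase begins, so it cannot lose them all during the phase. A listed vertex has all its remaining neighbors recorded. Every report is therefore correct.

2. **Such a run is fast.** The shared preprocessing takes $n^{2+o(1)}$ time. Consider one tracker. It has at most $\kappa^2+1$ phases and lists each vertex at most once. Its total number of groups is therefore at most
$$n/\kappa+(\kappa^2+1)\lceil n/\kappa^3\rceil=O(n/\kappa).$$
By Lemma 3, the products cost $n^22^{o(s)}(\log n)/\kappa$ in all.

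   A vertex has at most $4m$ neighbors in $X$ when it is listed, so at most $4mn$ pairs are recorded. Each scan costs $O(\kappa)$ and records at least one pair. Scans and exact counts thus cost $O(\kappa mn)=O(n^2/\kappa)$.

   The estimates cost $O(n^{3/2})$, forming groups costs $O(n\kappa^2)$, and sorting reports costs $O(n\log n)$. Since $\kappa\ge F^2$ and $2^{o(s)}\log n=F^{o(1)}$, the total is $O(n^2/F)$.

3. **Errors can be detected.** Abandon any run that exceeds the time bound just proved. For a completed run, take each tracker's set $X$ at the start of every phase and at termination. This gives $O(Q\kappa^2)$ sets.

   Multiply their indicator vectors by the adjacency matrix over the integers, $n$ vectors at a time. Strassen's (1969) algorithm multiplies two $n\times n$ matrices in $O(n^{2.81})$ operations. We thus learn whether $\Gamma(v)\cap X$ is empty, for every $v$ and every saved $X$, in time
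$$O(n^{2.81}+Q\kappa^2n^{1.81}).$$
This identifies the phase, if any, in which $v$ should have been reported. Scanning the at most $m$ deletions of that phase identifies the exact moment. These scans cost $O(nm)=O(n^2/F)$ per tracker.

   Accept the run if all its reports were correct. Otherwise, restart with fresh randomness.

An accepted run is the ideal run, and the expected number of attempts is constant. Each attempt has bounded time and can reuse the same memory, which gives the space bound. □

## 4. The Arc Consistency Algorithm

### 4.1 Propagation with Trackers

Number $V$ in topological order, with start first and end last. For each $a\in L_i$, the algorithm keeps a set $P(i,a)$, initially $V$. The label is *live* while $\mathrm{start}\in P(i,a)$.

An edge of $G$ may bypass $i$, and such an edge must not provide support. We therefore divide $V$ into two overlapping *pieces*, $\{v\le i\}$ and $\{v\ge i\}$. Vertices leave $P(i,a)$ by two rules.

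**Graph rule.** Remove $v$ if it belongs to a piece $I$ for which one of the following holds:

- $v$ is not the first vertex of $I$ and has no immediate predecessor in $P(i,a)\cap I$;
- $v$ is not the last vertex of $I$ and has no immediate successor in $P(i,a)\cap I$.

**Constraint rule.** Remove a node $j\ne i$ if no $b\in L_j$ supports $a$. In the *plain* version, $b$ supports $a$ if $R2(i,a,j,b)$ holds and $b$ is live. In the *mutual* version, $b$ supports $a$ if $R2(i,a,j,b)$ holds and $i\in P(j,b)$.

For each piece $I$, a predecessor tracker and a successor tracker hold $P(i,a)\cap I$. A reported vertex is *relevant* if it lies in $I$ and is not the endpoint exempted by the graph rule. The constraint rule uses counters in the manner of AC-4 and MUSE AC-1. Figure 2 gives the algorithm.

```
1.  for each node i and each a in L_i do {
2.      P(i,a) := V; create the four trackers of (i,a);
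3.      delete from each tracker the vertices outside its piece;
4.      queue (i,a,v) for each relevant vertex v reported;
5.      for each node j ≠ i do {
6.          Counter[i,a,j] := number of b in L_j with R2(i,a,j,b);
7.          if Counter[i,a,j] = 0 then queue (i,a,j); } }
8.  while the queue is not empty do {
9.      pop (i,a,v);
10.     if v is in P(i,a) then {
11.         remove v from P(i,a) and from each tracker of (i,a) holding v;
12.         queue (i,a,v') for each relevant vertex v' reported;
13.         plain version:  if v = start then
                                Withdraw(i,a,j) for each node j ≠ i;
14.         mutual version: if v is in N - {i} then Withdraw(i,a,v); } }
15. return the live labels;

Withdraw(i,a,j):
16. for each b in L_j with R2(i,a,j,b) do {
17.     decrement Counter[j,b,i];
18.     if Counter[j,b,i] = 0 then queue (j,b,i); }
```

Figure 2: Enforcing MUSE arc consistency with trackers.

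### 4.2 The Running Time and Space Complexity

A tracker reports each vertex at most once, and a counter reaches zero at most once. The queue therefore receives $O(n^2l)$ entries. Each call Withdraw$(i,a,j)$ occurs at most once and costs $O(l)$. Including initialization, the work outside the trackers is $O(n^2l^2)$.

There are at most $4nl$ trackers. If $l\ge n$, the implementation with one counter per vertex costs $O(n^3l)=O(n^2l^2)$. If $l<n$, Lemma 4 applies. In both cases the expected time and the worst-case space are $O(n^2l^2+n^3l/F)$.

### 4.3 The Correctness of the Algorithm

**Theorem 1** *For every fixed $0<\gamma<1$ and every MUSE CSP, both MUSE arc consistency and mutual MUSE arc consistency can be enforced, without error, in expected time*
$$O\!\left(n^2l^2+\frac{n^3l}{2^{(\log n)^\gamma}}\right).$$
*The same bound holds for space. The mutual version eliminates every label that MUSE AC-1 eliminates.*

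**Proof:** The bounds were established in Section 4.2, and by Lemma 4 we may assume that all reports are correct.

We first show that the graph rule removes nothing from a set $P$ exactly when $P$ is a possibly empty union of segments through $i$. In such a union, each segment supplies the required neighbors of its own vertices.

Conversely, suppose the rule removes nothing, and take $v\in P$. Within a piece containing $v$, follow predecessors and successors in $P$. Since $G$ is acyclic, these walks reach the two endpoints of the piece. In particular $i\in P$, so the same argument gives a path across the other piece. Joining the paths gives a segment inside $P$ that contains $v$ and $i$.

Call a family of sets *closed* if neither rule removes anything from it. The algorithm ends with a closed family. That family contains every other closed family. Otherwise, consider the first removal of a vertex belonging to another closed family. Just before that removal, the other family was contained in the current one and supplied the neighbors and the support that the rules require. This is a contradiction.

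1. **The output is consistent.** If $a\in L_i$ is live at termination, then $P(i,a)$ is a nonempty union of segments through $i$. Every other node in it has a label supporting $a$. In both versions that label has a nonempty set, so it is live too. Hence the plain output satisfies Definition 2, and the mutual output satisfies Definition 3.

2. **The output is largest.** Given domains satisfying Definition 2, assign to each of their labels one witnessing segment. Given domains satisfying Definition 3, use the sets in that definition. Assign the empty set to all other labels. In each case the family is closed for the corresponding version, so the algorithm retains all the given labels.

3. **MUSE AC-1 retains the mutual output.** We use the notation of Helzerman and Harper (1996, Figures 22–24). Let $P$ be the final family of the mutual version. Consider the first time that MUSE AC-1 either puts $[(i,j),a]$ on its *List* with $j\in P(i,a)$, or eliminates a label $a$ with $P(i,a)\ne\emptyset$.

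   The cause cannot be Counter$[(i,j),a]$. Some compatible $b$ has $i\in P(j,b)$, so $[(j,i),b]$ has not been on the *List* and $b$ is still counted.

   Nor can the cause be an empty Prev-Support, Next-Support or local support set. Choose a segment inside $P(i,a)$ through $i$, and through $j$ if $j$ is involved. Its neighbors of $j$, or of $i$ for the local sets, provide an entry in each of these sets. Each such entry is a dummy or refers to a node $k\in P(i,a)$. No such item $[(i,k),a]$ has been on the *List*, so the entries are still present.

   These are all the possible causes, so no such first time exists. □

## 5. The Path Consistency Algorithm

### 5.1 Propagation for Pairs of Labels

Keep a set $P(o)$, initially $V$, for each pair $o=\{(i,a),(j,b)\}$ allowed by $R2$, where $i<j$. The pair is *live* while $\mathrm{start}\in P(o)$. Pairs forbidden by $R2$ are never live.

The graph rule now uses three pieces:
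$$\{v\le i\},\qquad\{i\le v\le j\},\qquad\{v\ge j\}.$$
Each pair therefore has six trackers.

For every node $k\ne i,j$, Counter$[o,k]$ counts the labels $c\in L_k$ for which $\{(i,a),(k,c)\}$ and $\{(j,b),(k,c)\}$ are both live. The constraint rule removes $k$ from $P(o)$ when this counter is zero.

When $o$ ceases to be live, consider every $(k,c)$ with $k\ne i,j$, and update the following counters where they exist:

- If $\{(j,b),(k,c)\}$ is live, decrement Counter$[\{(i,a),(k,c)\},j]$.
- If $\{(i,a),(k,c)\}$ is live, decrement Counter$[\{(j,b),(k,c)\},i]$.

A counted label is thus subtracted exactly once, when the first of its two pairs dies. The queue is handled as in Figure 2, and the output is the relation formed by the live pairs.

### 5.2 The Running Time, Space Complexity, and Correctness

**Theorem 2** *For every fixed $0<\gamma<1$ and every MUSE CSP, MUSE path consistency (Definition 4) can be enforced, without error, in expected time*
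$$O\!\left(n^3l^3+\frac{n^4l^2}{2^{(\log n)^\gamma}}\right).$$
*The same bound holds for space.*

**Proof:** There are $O(n^2l^2)$ pairs. Each needs $O(nl)$ work outside its trackers, including the work done when it dies. If $l\ge n$, trackers with one counter per vertex cost $O(n^4l^2)=O(n^3l^3)$. Otherwise there are $O(n^4)$ trackers, and Lemma 4 gives the stated bound.

The argument of Theorem 1 applies to three pieces, since consecutive pieces share an endpoint. It shows that the graph rule removes nothing from $P(o)$ exactly when $P(o)$ is a union of segments through both nodes of $o$. It also shows that the algorithm finds the largest closed family.

A pair that is live at termination therefore has a segment on which all its counters are positive. So the output satisfies Definition 4. Conversely, given a relation satisfying Definition 4, assign a witnessing segment to each of its pairs and the empty set to all other pairs. This family is closed, so the output contains the given relation. □

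## 6. Word Graphs

Structure in $G$ can make a tracker much cheaper. Suppose the edge set is given as a union of products $X_e\times Y_e$, as in the graph compression of Feder and Motwani (1995). Let $w=\sum_e(|X_e|+|Y_e|)$.

A predecessor tracker stores $|X_e\cap X|$ for each $e$. For each vertex $v$, it also stores the number of indices $e$ with $v\in Y_e$ and $X_e\cap X\ne\emptyset$. It reports $v$ when that number reaches zero. Each membership in an $X_e$ or a $Y_e$ causes at most one decrement, so the total cost is $O(n+w)$. Successor trackers are symmetric. No randomness is used, so reports need not be sorted.

Now consider a word graph in which one word follows another exactly when it begins at the time the other ends. One product for each time point covers all edges, so $w=O(n)$. The algorithms of Sections 4 and 5 then run deterministically in $O(n^2l^2)$ and $O(n^3l^3)$ time. Helzerman and Harper note these bounds for planar DAGs, but word graphs need not be planar or even sparse.

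## 7. Conclusion

Local consistency for a MUSE CSP does not require a pass over the edges of the DAG for every label. For each fixed $\gamma<1$, the worst-case cost attributable to the DAG can be divided by $2^{(\log n)^\gamma}$ in expectation, for arc consistency and for path consistency, with no loss of pruning.

The general result is asymptotic. The constants in Section 2 are far too large for a practical parser, whereas the tracker of Section 6 is simple to implement. We have not obtained a saving of $n^\varepsilon$ for arbitrary DAGs, nor a deterministic version of Theorems 1 and 2.

## References

Alman, J., & Vassilevska Williams, V. (2026). Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

Alon, N. (1998). The Shannon capacity of a union. *Combinatorica, 18*.

Arlazarov, V., Dinic, E., Kronrod, M., & Faradzev, I. (1970). On economical construction of the transitive closure of a directed graph. *Doklady Akademii Nauk SSSR, 194*.

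Cairo, M., & Rizzi, R. (2017). The complexity of simulation and matrix multiplication. In *Proceedings of SODA*.

Feder, T., & Motwani, R. (1995). Clique partitions, graph compression and speeding-up algorithms. *Journal of Computer and System Sciences, 51*.

Frankl, P., & Wilson, R. M. (1981). Intersection theorems with geometric consequences. *Combinatorica, 1*.

Han, C., & Lee, C. (1988). Comments on Mohr and Henderson's path consistency algorithm. *Artificial Intelligence, 36*.

Harper, M. P., White, C. M., Helzerman, R. A., & Hockema, S. A. (1999). Faster MUSE CSP arc consistency algorithms. In *Proceedings of the International Conference on Artificial Intelligence and Soft Computing*. (Cited from memory.)

Helzerman, R. A., & Harper, M. P. (1996). MUSE CSP: An extension to the constraint satisfaction problem. *Journal of Artificial Intelligence Research, 5*, 239–288.

Jin, C. (2026). A note on NFA acceptance. arXiv:2612.28350.

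Larsen, K. G., & Williams, R. (2017). Faster online matrix-vector multiplication. In *Proceedings of SODA*. arXiv:1605.01695.

Lubetzky, E., & Stav, U. (2009). Nonlinear index coding outperforming the linear optimum. *IEEE Transactions on Information Theory, 55*.

Mohr, R., & Henderson, T. C. (1986). Arc and path consistency revisited. *Artificial Intelligence, 28*.

Nisan, N., & Wigderson, A. (1994). Hardness vs randomness. *Journal of Computer and System Sciences, 49*.

OpenAI (2026). Integer multiplication below $n\log n$. Preprint, github.com/openai/math.

Strassen, V. (1969). Gaussian elimination is not optimal. *Numerische Mathematik, 13*.

Williams, R. (2007). Matrix-vector multiplication in sub-quadratic time (some preprocessing required). In *Proceedings of SODA*.
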